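\documentclass[pra,amsmath,onecolumn]{revtex4}
\usepackage{amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{E}
\newcommand{\hh}{\tilde h}
\newcommand{\edge}{\bm{e}}
\newcommand{\F}{\mathcal F}

\begin{document}

\title{On the convergence of projective simulation in Markov decision processes:\\
a short martingale proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Projective simulation is a model of learning agents in which decisions arise from
random walks on a memory network. Boyajian, Clausen, Trenkwalder, Dunjko and Briegel
showed that a version of it learns to act optimally in finite episodic Markov decision
processes with discount factor up to $1/3$. Their proof, like that of a later theorem
of Delattre and Fournier on Monte Carlo control, combines a contraction estimate for
the return of an episode with a theorem on stochastic approximation. Here we give a
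one-page proof that needs neither. It rests on one explicit martingale for each edge
of the network and on the strong law of large numbers. The proof covers all discount
factors below $1/2$ and policies that change at every time step. It also applies,
unchanged, to accumulating glow, for which convergence had been left open.
\end{abstract}

\maketitle

\section{Introduction}

Projective simulation (PS) describes a learning agent through a network of percepts
and actions, whose edges are strengthened by rewards according to local rules
\cite{Bri12}. Since the agent deliberates by a random walk, the model has a natural
quantum version, and this has given it a place in quantum machine learning
\cite{Pap14}. A basic test for such a model is whether it finds the best behavior in a
Markov decision process (MDP).

Boyajian \emph{et al.} \cite{Boy20} answered this question for PS with first-visit
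glow and normalized edge weights. Their main result (Theorem~2 there) asserts almost
sure convergence to the optimal policy for bounded rewards, a discount factor
$\gamma\le1/3$, and any policy that is greedy in the limit with infinite exploration
(GLIE). They pass to a recursion over episodes and apply a stochastic approximation
theorem from Ref.~\cite{Sin00}. To verify its contraction hypothesis, with constant
$2\gamma/(1-\gamma)$, they use an induction over truncated returns, an estimate from
the analysis of SARSA, and a further argument for policies that change during an
episode.

This version of PS is an online form of first-visit Monte Carlo control. Tsitsiklis
\cite{Tsi02} proved that a synchronous variant of that method converges for all
$\gamma<1$. The work closest to ours is that of Delattre and Fournier \cite{Del25},
who treat the first-visit method itself for $\gamma<1/2$, with $\varepsilon$-greedy
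policies that are fixed during each episode. They prove an approximate contraction
property for policy evaluation, derive from the Robbins--Monro lemma an abstract
convergence theorem with a separate filtration for each state-action pair, and apply it
at the times of first visits. Their theorem admits general learning rates and
square-integrable rewards, which we do not consider. For $\gamma$ close to one,
Oliviers and Vinnicombe \cite{Oli26} give evidence that the first-visit method can fail
to reach the optimum.

In this paper we prove the theorem of Ref.~\cite{Boy20} by examining a single time step
instead of a whole episode. The Bellman equation shows that, under any policy, the
normalized weight of an edge is its optimal value minus a weighted sum of the agent's
past losses, up to a vanishing error. The weights in that sum add up to at most
$\kappa=\gamma/(1-\gamma)$. The limiting loss $L$ of a greedy agent therefore satisfies
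$L\le\kappa L$, and so it is zero.

Several of the ideas have earlier sources. The threshold $1/2$, and the observation that
one reaches it because the estimates cannot stay above the optimal values, are due to
Delattre and Fournier \cite{Del25}. Turning accumulated rewards into a martingale by
means of the optimality equation is a classical device of adaptive control
\cite{Man74}; in expectation it gives a case of the performance difference identity
\cite{Kak02}. Our final comparison is the usual way of bounding the loss of a greedy
choice \cite{Sin94}. What we add is to weight the martingale by the glow itself. The
result matches the PS update exactly, which removes the need for episode returns,
stopping times, value functions of intermediate policies, and stochastic approximation.

Sections~\ref{sec:mdp} and \ref{sec:ps} describe the environment and the agent.
Section~\ref{sec:conv} states the theorem, extends it to other glow rules, and gives the
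whole proof. The Appendix checks that our formulation of the GLIE hypothesis includes
the customary ones.

\section{Markov Decision Processes}\label{sec:mdp}

\subsection{Episodes and policies}

We consider a finite set of states $\mathcal S$, a subset $\mathcal S_T$ of terminal
states, and a finite set of actions $\mathcal A$. One clock $t=0,1,\dots$ runs through
all episodes. At time $t$ the agent is in a non-terminal state $S_t$ and takes an action
$A_t$. The environment returns a reward $\lambda_{t+1}$ and a successor state
$S'_{t+1}$. If the successor is not terminal, then $S_{t+1}=S'_{t+1}$. Otherwise the
episode ends, and $S_{t+1}$ is the initial state of the next episode, which may be
chosen by any rule.

Let $\F_t$ be the history up to and including $S_t$. The policy $\pi_t$ is determined by
$\F_t$, and given $\F_t$ the action $A_t$ has distribution $\pi_t(\cdot|S_t)$. Given
$\F_t$ and $A_t$, the pair $(S'_{t+1},\lambda_{t+1})$ has distribution
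$p(\cdot|S_t,A_t)$, where $p$ is the transition law of the MDP.

\subsection{Optimal values and the loss of a policy}

Let the rewards be bounded and let $\gamma\in[0,1)$ be the discount factor, which is
called $\gamma_{\mathrm{dis}}$ in Ref.~\cite{Boy20}. Write $v_*(s)$ for the largest
expected discounted return from the state $s$, and $q_*(s,a)$ for the largest one when
the first action is $a$. We use the following textbook facts \cite[Ch.~6]{Put94}. The
function $v_*$ vanishes on $\mathcal S_T$, and at non-terminal states the Bellman
equations hold:
\begin{equation}\label{eq:bellman}
 q_*(s,a)=\E_{(s',\lambda)\sim p(\cdot|s,a)}\{\lambda+\gamma v_*(s')\},
 \qquad v_*(s)=\max_a q_*(s,a).
\end{equation}
A stationary policy is optimal exactly when it only uses actions with
$q_*(s,a)=v_*(s)$. From now on $s$ denotes a non-terminal state. We define the
\emph{loss} of $\pi_t$ at $s$ as
\begin{equation}\label{eq:loss}
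 \ell_t(s)=v_*(s)-\sum_a\pi_t(a|s)\,q_*(s,a)\ \ge0 .
\end{equation}

\section{Projective Simulation}\label{sec:ps}

The agent of Ref.~\cite{Boy20} stores three numbers on each edge $\edge=(s,a)$: a weight
$h_t$, a glow $g_t$ and a counter $N_t$. We omit the argument $\edge$ when the edge is
fixed. Starting from any real $h_0$ and from $N_0=0$, the updates are
\begin{equation}\label{eq:update}
 g_t=b_t+c_t,\qquad h_{t+1}=h_t+g_t\lambda_{t+1},\qquad N_{t+1}=N_t+c_t .
\end{equation}
Here we have split the glow into a part $b_t$ inherited from the previous step and a
part $c_t$ created at time $t$. For \emph{first-visit glow}, $c_t=1$ if
$(S_t,A_t)=\edge$ for the first time in the current episode, and $c_t=0$ otherwise. Glow
decays by a factor $1-\eta$ per step and is erased between episodes, so $b_0=0$ and
\begin{equation}\label{eq:carry}
 b_{t+1}=\begin{cases}(1-\eta)\,g_t&\text{if }S'_{t+1}\notin\mathcal S_T,\\
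 0&\text{if }S'_{t+1}\in\mathcal S_T.\end{cases}
\end{equation}
The agent chooses its actions according to the normalized weights
\begin{equation}
 \hh_t=\frac{h_t}{N_t+1}.
\end{equation}
Note that $h_t$, $N_t$ and $b_t$ are determined by $\F_t$, while $c_t$ and $g_t$ are
determined by $\F_t$ and $A_t$.

\section{Convergence of PS}\label{sec:conv}

\subsection{Convergence to optimal behavior}

Our only tool from probability is the strong law of large numbers for martingales, in
the following standard form.

\begin{theorem}\label{thm:slln}
Let $(M_t)$ be a martingale, and let $1\le n_0\le n_1\le\cdots$ be adapted random
variables with $n_t\to\infty$ almost surely. If
$\E\sum_t(M_{t+1}-M_t)^2/n_t^2<\infty$, then $M_t/n_t\to0$ almost surely.
\end{theorem}

Indeed, the partial sums of $\sum_t(M_{t+1}-M_t)/n_t$ form an $L^2$-bounded martingale,
so they converge almost surely. Kronecker's lemma then gives $M_{t+1}/n_t\to0$, and
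$n_{t+1}\ge n_t$. Both facts can be found in Ref.~\cite[Ch.~12]{Wil91}.

The policy is called \emph{GLIE} if two conditions hold with probability one. The first
is infinite exploration, $N_t(\edge)\to\infty$ for every edge. For first-visit glow this
says that every edge is visited in infinitely many episodes, as required in
Ref.~\cite{Boy20}. The second is that the policy is greedy in the limit,
\begin{equation}\label{eq:greedy}
 \max_a\hh_t(s,a)-\sum_a\pi_t(a|s)\,\hh_t(s,a)\longrightarrow0\qquad\text{for every }s.
\end{equation}
The following is the main theorem of Ref.~\cite{Boy20}, with the range
$0\le\gamma\le1/3$ enlarged.

\begin{theorem}\label{thm:main}
Let a PS agent with first-visit glow act in a finite episodic MDP. Suppose that
\begin{enumerate}
 \item the rewards are bounded,
 \item $1-\eta=\gamma$ and $0\le\gamma<1/2$,
 \item the policy is GLIE.
\end{enumerate}
Then, with probability one, $\hh_t\to q_*$ on every edge, and $\pi_t(a|s)\to0$ whenever
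$q_*(s,a)<v_*(s)$.
\end{theorem}

Thus $\pi_t$ converges to the optimal policy. If there are several optimal policies, the
distance from $\pi_t$ to the set of them tends to zero.

\subsection{Other glow rules and environments that never terminate}

The proof uses only three properties of $c_t$: it lies in $[0,1]$, it is determined by
$\F_t$ and $A_t$, and it vanishes unless $(S_t,A_t)=\edge$. Two other rules have these
properties. \emph{Accumulating glow} takes $c_t=1$ at every visit. \emph{Replacing glow}
restores $g_t$ to one at every visit, which means $c_t=1-b_t\in[1-\gamma,1]$. For both
rules, $N_t\to\infty$ as soon as the edge is visited infinitely often, whether or not
episodes end. The same proof therefore gives the following.

\begin{corollary}
Theorem~\ref{thm:main} also holds for accumulating glow and for replacing glow, with
$N_t$ updated as in Eq.~(\ref{eq:update}). For these rules the MDP need not have
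terminal states.
\end{corollary}

The accumulating rule, with this counter, was proposed in Ref.~\cite{Boy20}, where its
convergence was left open. For replacing glow, $N_t$ records the total glow created
rather than the number of visits.

\subsection{Proof of Theorem \ref{thm:main}}

Put $\kappa=\gamma/(1-\gamma)<1$. In the first two steps we fix an edge $\edge$.

\medskip\noindent\emph{Step 1: the total glow.}
Equations~(\ref{eq:update}) and (\ref{eq:carry}) give
$g_u\le\sum_{j\le u}\gamma^{u-j}c_j\le1/(1-\gamma)$. Summing the first inequality over
$u<t$, we find
\begin{equation}\label{eq:total}
 \sum_{u<t}g_u\le\frac{N_t}{1-\gamma},\qquad\text{and hence}\qquad
 \sum_{u<t}b_u=\sum_{u<t}g_u-N_t\le\kappa N_t .
\end{equation}
The numbers $n_t=N_t+1$ satisfy $n_j\le n_{j+1}=n_j+c_j\le2n_j$, so the same inequality
gives
\begin{equation}\label{eq:square}
 \sum_{u\ge0}\frac{g_u}{n_u^2}
 \le\frac1{1-\gamma}\sum_{j\ge0}\frac{c_j}{n_j^2}
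 \le\frac2{1-\gamma}\sum_{j\ge0}\Bigl(\frac1{n_j}-\frac1{n_{j+1}}\Bigr)
 \le\frac2{1-\gamma}.
\end{equation}

\medskip\noindent\emph{Step 2: the martingale.}
Define
\begin{equation}\label{eq:M}
 M_t=h_t+b_t\,v_*(S_t)-N_t\,q_*(\edge)+\sum_{u<t}b_u\,\ell_u(S_u).
\end{equation}
We have $b_{t+1}v_*(S_{t+1})=\gamma g_tv_*(S'_{t+1})$, both sides being zero when an
episode ends. Since $c_t$ vanishes unless $(S_t,A_t)=\edge$, we also have
$c_tq_*(\edge)=(g_t-b_t)\,q_*(S_t,A_t)$. Therefore
\begin{equation}\label{eq:increment}
 M_{t+1}-M_t
 =g_t\Bigl[\lambda_{t+1}+\gamma v_*(S'_{t+1})-q_*(S_t,A_t)\Bigr]
 +b_t\Bigl[q_*(S_t,A_t)-\sum_a\pi_t(a|S_t)\,q_*(S_t,a)\Bigr].
\end{equation}
The first term has mean zero given $\F_t$ and $A_t$, by Eq.~(\ref{eq:bellman}). The
second has mean zero given $\F_t$, because $A_t$ is drawn from $\pi_t(\cdot|S_t)$. So
$(M_t)$ is a martingale.

Both brackets are bounded and $0\le b_t\le g_t\le1/(1-\gamma)$, so
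$(M_{t+1}-M_t)^2\le Kg_t$ for a constant $K$. By Eq.~(\ref{eq:square}) and infinite
exploration, Theorem~\ref{thm:slln} applies. Dividing Eq.~(\ref{eq:M}) by $N_t+1$, we
obtain, with probability one,
\begin{equation}\label{eq:key}
 \hh_t(\edge)=q_*(\edge)-\frac1{N_t+1}\sum_{u<t}b_u\,\ell_u(S_u)+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: the limiting loss.}
Fix a realization on which the GLIE conditions hold and Eq.~(\ref{eq:key}) holds for all
of the finitely many edges. Let $L=\limsup_t\max_s\ell_t(s)$, which is finite and
non-negative. For any $\delta>0$, all but finitely many of the losses $\ell_u(S_u)$ lie
in $[0,L+\delta]$, and the exceptions contribute $o(1)$ to Eq.~(\ref{eq:key}). With
Eq.~(\ref{eq:total}), this shows that on every edge
\begin{equation}\label{eq:sandwich}
 q_*(\edge)-\kappa L-o(1)\ \le\ \hh_t(\edge)\ \le\ q_*(\edge)+o(1).
\end{equation}
Using in turn the upper bound, Eq.~(\ref{eq:greedy}) and the lower bound, we get for
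every $s$
\begin{equation}
 \sum_a\pi_t(a|s)\,q_*(s,a)
 \ \ge\ \sum_a\pi_t(a|s)\,\hh_t(s,a)-o(1)
 \ \ge\ \max_a\hh_t(s,a)-o(1)
 \ \ge\ v_*(s)-\kappa L-o(1).
\end{equation}
That is, $\ell_t(s)\le\kappa L+o(1)$. Hence $L\le\kappa L$, and $L=0$.
Equation~(\ref{eq:sandwich}) now gives $\hh_t\to q_*$. Finally,
$0\le\pi_t(a|s)\,[v_*(s)-q_*(s,a)]\le\ell_t(s)\to0$, so the probability of every
suboptimal action tends to zero. \qed

\section{Conclusion}

We have derived the convergence of PS from the one-step identity (\ref{eq:increment}).
That identity holds for every policy and at every time, so neither the end of an episode
nor a change of policy within an episode calls for an estimate of its own. Its
consequence, Eq.~(\ref{eq:key}), is valid for all $\gamma<1$ and describes what the
agent learns: each edge is charged for the losses incurred while it is still glowing.
Greediness and the condition $\gamma<1/2$ enter only in Step~3, where they make these
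charges too small to sustain further losses. We make no claim about convergence for
$\gamma\ge1/2$.

\appendix
\section{Policies that are greedy in the limit}

This appendix is not used in the proof. It shows that the customary meanings of ``greedy
in the limit'' imply Eq.~(\ref{eq:greedy}). Let $B$ bound the absolute values of the
rewards. By Eq.~(\ref{eq:total}), $|\hh_t|\le|h_0|+B/(1-\gamma)$. Put
$x_a=\max_{a'}\hh_t(s,a')-\hh_t(s,a)$, so that the expression in Eq.~(\ref{eq:greedy})
equals $\sum_a\pi_t(a|s)\,x_a$.

If the probability of choosing a non-greedy action tends to zero, as it does for
$\varepsilon$-greedy policies with $\varepsilon\to0$, then this sum tends to zero
because the $x_a$ are bounded. For the softmax policy of Ref.~\cite{Boy20},
$\pi_t(a|s)\propto\exp[\beta_t\hh_t(s,a)]$ with $\beta_t\to\infty$, we have
$\pi_t(a|s)\,x_a\le x_ae^{-\beta_tx_a}\le1/\beta_t$, and again the sum tends to zero.

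An agent with first-visit glow may also compute its policy from the weights at the time
$\sigma\le t$ at which the current episode began. In the identity
\begin{equation}
 \hh_t-\hh_\sigma=\frac{(h_t-h_\sigma)-(N_t-N_\sigma)\,\hh_\sigma}{N_t+1}
\end{equation}
the numerator is bounded, since $|h_t-h_\sigma|\le B/(1-\gamma)$ and
$0\le N_t-N_\sigma\le1$. Under infinite exploration the difference tends to zero, so a
policy that is greedy in the limit for $\hh_\sigma$ also satisfies
Eq.~(\ref{eq:greedy}).

\begin{thebibliography}{99}

\bibitem{Bri12} H.~J. Briegel and G.~De las Cuevas, ``Projective simulation for
artificial intelligence,'' Sci. Rep. \textbf{2}, 400 (2012).

\bibitem{Pap14} G.~D. Paparo, V.~Dunjko, A.~Makmal, M.~A. Martin-Delgado, and H.~J.
Briegel, ``Quantum speedup for active learning agents,'' Phys. Rev. X \textbf{4}, 031002
(2014).

\bibitem{Boy20} W.~L. Boyajian, J.~Clausen, L.~M. Trenkwalder, V.~Dunjko, and H.~J.
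Briegel, ``On the convergence of projective-simulation-based reinforcement learning in
Markov decision processes,'' arXiv:1910.11914 (2019).

\bibitem{Sin00} S.~Singh, T.~Jaakkola, M.~L. Littman, and C.~Szepesv\'ari, ``Convergence
results for single-step on-policy reinforcement-learning algorithms,'' Mach. Learn.
\textbf{38}, 287 (2000).

\bibitem{Tsi02} J.~N. Tsitsiklis, ``On the convergence of optimistic policy iteration,''
J. Mach. Learn. Res. \textbf{3}, 59 (2002).

\bibitem{Del25} S.~Delattre and N.~Fournier, ``Markov decision processes: on the
convergence of the Monte-Carlo first visit algorithm,'' arXiv:2501.08800 (2025).

\bibitem{Oli26} O.~Oliviers and G.~Vinnicombe, ``Exploring starts are not enough:
counterexamples and a fix for Monte Carlo Exploring Starts,'' arXiv:2606.15247 (2026).

\bibitem{Man74} P.~Mandl, ``Estimation and control in Markov chains,'' Adv. Appl.
Probab. \textbf{6}, 40 (1974).

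\bibitem{Kak02} S.~Kakade and J.~Langford, ``Approximately optimal approximate
reinforcement learning,'' in \emph{Proc. 19th International Conference on Machine
Learning} (2002), p.~267.

\bibitem{Sin94} S.~P. Singh and R.~C. Yee, ``An upper bound on the loss from approximate
optimal-value functions,'' Mach. Learn. \textbf{16}, 227 (1994).

\bibitem{Put94} M.~L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic
Dynamic Programming} (Wiley, 1994).

\bibitem{Wil91} D.~Williams, \emph{Probability with Martingales} (Cambridge University
Press, 1991).

\end{thebibliography}

\end{document}
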